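# Change-point selection via an unbounded penalty: what iterative weighted least squares finds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-effect model of Lee and Oh gives a penalty that is unbounded at the origin and is fitted by iterative weighted least squares (IWLS). Its oracle property concerns some local solution and does not say that IWLS finds it. We follow the algorithm itself in the Gaussian change-point model, where neighbouring predictors are almost collinear and least squares is inconsistent. Let the noise have unit variance, let the tuning parameter satisfy $\lambda\ge(1/4+\delta)\log n$, and let the jumps have a common order $\kappa\in[\lambda^{-1/40},1]$. A single change point at distance $\Delta_0$ from the nearer end is found if $\kappa^4\Delta_0\ge\lambda^{7/4+\delta}$ and is erased if $\kappa^4\Delta_0\le\lambda^{7/4-\delta}$, although a correct local solution exists once $\kappa^2\Delta_0\gg\lambda$. For a slowly growing number of well separated change points, IWLS returns exactly one jump for each. From the ridge start it returns the oracle maximum likelihood locations, while from the least squares start it errs by $\lambda^{1/2+o(1)}$. For a bounded number of jumps of fixed size, raising $\lambda$ in two stages gives the oracle locations at the optimal spacing, of order $\log n$.

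*AMS subject classifications:* 62J07, 62G08

*Keywords:* Adaptive ridge; Change point; Iterative weighted least squares; Oracle property; Random-effect models

## 1. Introduction

Suppose that we observe a step function in noise,

$$y_i=f_i+\varepsilon_i,\qquad f_i=f_1+\sum_{k=1}^K\kappa_kI(i>\tau_k),\qquad i=1,\dots,n,\tag{1}$$

where the $\varepsilon_i$ are independent $N(0,1)$ and $0<\tau_1<\dots<\tau_K<n$. Finding the $\tau_k$ is a variable selection problem with the $n-1$ predictors $I(i>j)$. Its penalized least squares criterion is

$$Q_\lambda(\mu)=\frac12\sum_{i=1}^n(y_i-\mu_i)^2+\sum_{j=1}^{n-1}p_\lambda(|\beta_j|),\qquad\beta_j=\mu_{j+1}-\mu_j.\tag{2}$$

Lee and Oh [11] derived a penalty with $p_\lambda(0)=-\infty$ from a gamma random-effect model. They stated an oracle property in the sense of Fan and Li [5], argued that IWLS copes with the nonconvexity, and named change points among the applications. With this penalty the global infimum of (2) is $-\infty$, and a zero coefficient never leaves zero. Hence the estimator is defined only by the algorithm and its start. What matters is whether the algorithm reaches a good local solution.

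General answers have relied on a well-conditioned design or an accurate start. Daubechies et al. [4] proved local convergence of nonconvex reweighted least squares under a null space condition. Fan et al. [6] reached the oracle estimator from a sufficiently accurate initial estimator. Dai et al. [3] treated IWLS for the logarithmic penalty when the normalized Gram matrix has eigenvalues bounded away from zero and infinity. None of this applies to (1). Adjacent predictors have correlation tending to one, and the least squares estimator $y_{j+1}-y_j$ hides a bounded jump among spurious ones of order $\sqrt{\log n}$.

For change points, Ng et al. [12] established identification properties of local solutions for a modified unbounded penalty. Rippe et al. [13] and Frommlet and Nuel [7] used IWLS with the logarithmic penalty, also called adaptive ridge, and supported its segmentations numerically. Grantham et al. [8] considered a reweighted $L_1$ scheme. Optimal detection and localization are known for other procedures, including exact $L_0$ segmentation [14,15]. We are not aware of a theorem that determines which change points IWLS selects.

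In this paper we obtain such a theorem. We assume that $\lambda\ge(1/4+\delta)\log n$ and that the jumps have a common order $\kappa\in[\lambda^{-1/40},1]$. The findings are as follows.

1. IWLS keeps every well separated change point and removes all jumps away from them. The number of change points is unrestricted once $\lambda$ is a sufficiently large power of $\log n$. If $K\le\lambda^{1/40}$, exactly $K$ jumps are returned.
2. In the latter case the start decides the accuracy. The ridge start gives exactly the oracle maximum likelihood locations. The least squares start of [11] errs by $\lambda^{1/2+o(1)}$.
3. For one change point, the boundary between success and failure is $\kappa^4\Delta_0=\lambda^{7/4+o(1)}$. A correct local solution exists far below this boundary, but IWLS returns a constant there. For the logarithmic penalty and the least squares start, the constant $1/4$ is also sharp.
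4. If $K$ and $1/\kappa$ are at most $\lambda^{1/120}$, running IWLS first at $\lambda^{1/3}$ and then at $\lambda$ gives the oracle locations at spacings of order $\lambda/\kappa^2$.

Section 2 gives bounds that hold for arbitrary weights. Section 3 analyses the first two iterations, which produce the exponent $7/4$. The theorems are in Section 4, and Section 5 concludes. Two probabilistic lemmas are proved in the Appendix.

## 2. Unbounded penalty for change points

For a gamma parameter $w>2$ and dispersion parameters $\phi$ and $\theta$, formulas (7) and (8) of [11] give

$$p_\lambda'(b)=\frac{\lambda b}{h(b)},\qquad h(b)=\frac{2b^2}{1+\sqrt{1+\vartheta b^2}},$$

where we put $\lambda=\phi(1-2/w)$ and $\vartheta=8/\{w\theta(1-2/w)^2\}$. We fix $\vartheta\ge0$ and treat $\lambda$ as the tuning parameter. The limit $\vartheta=0$ is the penalty $\lambda\log b$. Note that $h(b)\le b^2$, that $h(b)/b^2$ is bounded away from zero on bounded sets, and that

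$$\frac{d\log h(b)}{d\log b}=1+(1+\vartheta b^2)^{-1/2}.\tag{3}$$

Given weights $u_j\ge0$, the weighted fit minimizes $\|y-\mu\|^2+\sum_j\beta_j^2/u_j$, with $\beta_j=0$ when $u_j=0$. IWLS takes $\mu^{(t+1)}$ to be the fit with weights $u^{(t)}$, and sets $u_j^{(t+1)}=h(|\beta_j^{(t+1)}|)/\lambda$. Write $z_j=y_{j+1}-y_j$. We consider two starts:

- the *least squares start*, $u_j^{(0)}=h(|z_j|)/\lambda$;
- the *ridge start*, $u_j^{(0)}=1/\lambda$.

The selected set is $\hat S=\{j:\beta_j^{(t)}\not\to0\}$.

For a weighted fit let $R_j=\sum_{i\le j}(\mu_i-y_i)$. The normal equations are

$$\beta_j=u_jR_j,\qquad(2+u_j)R_j-R_{j-1}-R_{j+1}=z_j,\qquad R_0=R_n=0.\tag{4}$$

Let $G$ be the inverse of this tridiagonal matrix. With the weights held fixed, $R=Gz=R^f+R^\varepsilon$ is the sum of a signal part $R_j^f=\sum_k\kappa_kG_{j\tau_k}$ and a noise part.

Put

$$\Delta=\min_k(\tau_{k+1}-\tau_k),\qquad\Delta_0=\min(\tau_1,n-\tau_K),\qquad D_j=\min_k|j-\tau_k|,\qquad L=\log\{(K+1)\lambda\}.$$

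Here $\Delta=\infty$ if $K\le1$, and $\Delta_0=D_j=\infty$ if $K=0$. Fix $A\ge1$ and $0<\delta\le1/10$. We use the following conditions.

- **(A)** $\kappa\le|\kappa_k|\le A\kappa$ for all $k$, where $\lambda^{-1/40}\le\kappa\le1$.
- **(B)** $L\le\lambda^\eta$, where $\eta>0$ is a sufficiently small constant depending on $\delta$.
- **(C)** $\kappa^4\Delta_0\ge\lambda^{7/4+\delta}$ and $\kappa^6\Delta\ge\lambda^{2+\delta}$.
- **(D)** $\lambda\ge(1/4+\delta)\log n$.

Condition (B) holds eventually if $K$ is at most a power of $\lambda$. It holds for every $K$ if $(2\log n)^{1/\eta}\le\lambda\le n$.

Limits are taken as $n\to\infty$, and positive constants $c,C$ may depend on $A,\delta,\vartheta$. We write $a\preceq b$ if $a\le CL^qb$ for an absolute constant $q$. Finitely many exponents $q$ occur, and we choose $\eta$ so that all these factors are eventually at most $\lambda^{\delta/10}$.

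For an interval $I$, let $Z_I=|I|^{-1/2}\sum_{i\in I}\varepsilon_i$, and put

$$M_j^2=\max_{a<j}Z_{(a,j]}^2+\max_{b>j}Z_{(j,b]}^2.$$

Lévy's inequality on dyadic ranges of lengths gives $EM_j\le C\sqrt{\log\log n}$. Since $M_j$ is a 1-Lipschitz function of $\varepsilon$,

$$P\{M_j>C\sqrt{\log\log n}+x\}\le e^{-x^2/2}.\tag{5}$$

Let $x_j$ be the centred indicator of $\{i>j\}$, and let $P_B$ project onto the span of $\{x_j:j\in B\}$. The first lemma controls the noise however the weights depend on it. It combines the convex hull property of weighted least squares [1] with a maximum over submodels, as in post-selection inference [2].

**Lemma 1.** *For all weights and all $j$,*

$$|R_j^\varepsilon|\le M_j\sqrt{G_{jj}},\qquad\sqrt{u_j}\,|R_j^\varepsilon|\le M_j/2,\qquad|R_j^\varepsilon-R_{j-1}^\varepsilon|\le2M_j.$$

*For any set $F$, with $B$ ranging over the subsets of $\{j\notin F:u_j>0\}$,*

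$$\sum_{j\in F}u_j(R_j^\varepsilon)^2\le\frac14\max_B\|(P_{B\cup F}-P_B)\varepsilon\|^2.\tag{6}$$

**Proof.** Let $V=(I+\sum_ju_jx_jx_j^T)^{-1}$, so that $R_j^\varepsilon=x_j^TV\varepsilon$ and $G_{jj}=x_j^TVx_j$. By the Sherman–Morrison formula, $V$ is a convex combination of its values at $u_j=0$ and $u_j=N$, for any $N\ge u_j$. Apply this to each positive weight in turn and let $N\to\infty$. It follows that $V$ is a convex combination of the matrices $I-P_B$ with $B\subset\{j:u_j>0\}$.

In particular, the value fitted to $\varepsilon$ at $j$ is a convex combination of averages over intervals containing $j$. Each has modulus at most $M_j$, as does $\varepsilon_j$. This proves the third bound.

Let $V_{-j}$ be $V$ with $u_j=0$, and put $m=x_j^TV_{-j}x_j$. For $j\notin B$, the vector $(I-P_B)x_j$ is constant on two intervals $(a,j]$ and $(j,b]$ and vanishes elsewhere. Hence $|\varepsilon^T(I-P_B)x_j|\le M_j\|(I-P_B)x_j\|$, and Jensen's inequality gives $|x_j^TV_{-j}\varepsilon|\le M_j\sqrt m$. The first two bounds follow from

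$$R_j^\varepsilon=\frac{x_j^TV_{-j}\varepsilon}{1+u_jm},\qquad G_{jj}=\frac m{1+u_jm}.$$

Finally, put $g=\sum_{j\in F}u_jR_j^\varepsilon x_j$. The left side of (6) equals $g^TV_{-F}(\varepsilon-g)$. This is a convex combination of the numbers $v^T\varepsilon-\|v\|^2$, where $v=(I-P_B)g$ lies in the range of $P_{B\cup F}-P_B$. Each is at most the right side of (6). □

Since $h(b)\le b^2$, Lemma 1 yields the recursion

$$|\beta_j^{(t+1)}|\le|\beta_j^{(t)}|\left\{\frac{|\beta_j^{(t)}|\,|R_j^f|}{\lambda}+\frac{M_j}{2\sqrt\lambda}\right\},\tag{7}$$

where $R^f$ is computed with the weights $u^{(t)}$. The next lemma controls $R^f$.

**Lemma 2.** *For all weights, $0\le G_{ij}\le G_{jj}\le\min(j,n-j)$, $|G_{i+1,j}-G_{ij}|\le1$ and $u_jG_{jj}\le1$. For an integer $r\ge1$,*

$$\Big(\frac2r+\sum_{|i-j|<r}u_i\Big)^{-1}\le G_{jj}\le r+\Big(\sum_{|i-j|\le r}u_i\Big)^{-1},\tag{8}$$

*where the lower bound requires $r\le\min(j,n-j)$. If (A) holds, $1\le\ell\le\Delta/2$, and $G_{\tau_k\tau_k}\le\ell$ for all $k$, then*

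*(a) $|R_j^f|\le C\kappa\ell\min(1,G_{jj}/D_j)$ and $|R_{j+1}^f-R_j^f|\le C\kappa$;*

*(b) $R_j^f=\kappa_kG_{j\tau_k}+O(\kappa G_{jj}\ell/\Delta)$ when $|j-\tau_k|\le\Delta/2$;*

*(c) $|R_j^f|\le C\kappa\ell\,2^{-D_j/(3\ell)}$ if $G_{ii}\le\ell$ whenever $|i-j|\le D_j$.*

**Proof.** We have $G_{ij}=a_ib_j$ for $i\le j$, where $a$ and $b$ are nonnegative solutions of the homogeneous recursion in (4) with $a_0=b_n=0$. The sequence $a$ increases, $b$ decreases, and

$$(a_{i+1}-a_i)b_i+a_i(b_i-b_{i+1})=1.$$

Thus $G_{ij}\le\min(G_{ii},G_{jj})$ and $|G_{i+1,j}-G_{ij}|\le G_{ij}/G_{ii}\le1$.

Summing the equations for column $j$ of $G$ gives $\sum_iu_iG_{ij}\le1$. This yields $u_jG_{jj}\le1$ and the upper bound in (8). The other bounds on $G_{jj}$ follow from

$$G_{jj}=\max_{v_0=v_n=0}\frac{v_j^2}{\sum_i(v_{i+1}-v_i)^2+\sum_iu_iv_i^2},$$

using a tent function of radius $r$ for the lower bound.

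As a function of $j\ge i$, the solution $a_jb_i-a_ib_j$ is convex and starts with the values $0,1$. So $a_jb_i\ge j-i$, and

$$b_j/b_i\le G_{jj}/(j-i),\qquad a_i/a_j\le G_{ii}/(j-i).$$

Consequently $G_{j\tau_k}\le\min(\ell,G_{jj},G_{jj}\ell/|j-\tau_k|)$. Moreover, on each side of $j$, the terms $G_{j\tau_k}$ decrease by a factor of at most $\ell/\Delta\le1/2$ from one change point to the next. Summation gives (a) and (b). Under the assumption in (c), $G_{ji}$ halves whenever $i$ moves $\lceil2\ell\rceil$ further from $j$ within distance $D_j$. This gives (c). □

**Lemma 3.** *Every limit point of $\mu^{(t)}$ is a fixed point of IWLS whose set of jumps is exactly $\hat S$.*

**Proof.** The iterates are bounded, so $|R_j|\le Y$ for some $Y$ depending only on $y$. Once $|\beta_j^{(t)}|\le\lambda/(2Y)$, it at least halves at each later step. Thus the coordinates in $\hat S$ stay away from zero, and the others are $O(2^{-t})$.

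Let $\bar\mu^{(t)}$ be $\mu^{(t)}$ with the latter jumps removed, and let $\tilde Q$ be (2) with the penalty summed over $\hat S$ only. Since $p_\lambda(\sqrt{\cdot})$ is concave, the usual majorization argument [10] gives

$$\tilde Q(\mu^{(t+1)})+\tfrac12\|\mu^{(t+1)}-\bar\mu^{(t)}\|^2\le\tilde Q(\bar\mu^{(t)})=\tilde Q(\mu^{(t)})+O(2^{-t}).$$

As $\tilde Q(\mu^{(t)})$ is bounded below, $\mu^{(t+1)}-\mu^{(t)}\to0$. The IWLS map is continuous by (4), which proves the claim. □

## 3. The first two iterations

Throughout this section, (A) and (B) hold and $\lambda\ge(\log n)^{1/4}$. Put $\omega=\lceil\lambda^{1/2}L^2\rceil$. We call $W_k=\{j:|j-\tau_k|\le\omega\}$ the $k$th *core*, and write

$$T_k^{(t)}=\sum_{j\in W_k}|\beta_j^{(t)}|,\qquad U_k^{(t)}=\sum_{j\in W_k}u_j^{(t)}.$$

For $t\ge1$ and bounded $T_k^{(t)}$, the Cauchy–Schwarz inequality gives

$$c\,(T_k^{(t)})^2/(\lambda\omega)\le U_k^{(t)}\le(T_k^{(t)})^2/\lambda.\tag{9}$$

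With probability tending to one, the following hold on the region $\{j:D_j\le\lambda^{16}\}$, for either start.

- **(E1)** $M_j\le C\sqrt L$, and hence $u_j^{(0)}\preceq1/\lambda$.
- **(E2)** $c|I|\le\lambda\sum_{j\in I}u_j^{(0)}\le C|I|$ for every interval with $|I|\ge\lambda^{1/4}$.
- **(E3)** Every interval of length $\lceil\lambda^{5/4}\rceil$ contains at least $c\lambda^{5/4}/\omega$ disjoint blocks of length $2\omega$ whose two halves have noise averages differing by at least $\omega^{-1/2}$.

Indeed, the region has at most $e^{17L}$ points, so (E1) follows from (5). The variables $h(|z_j|)$ are 1-dependent and subexponential, with means bounded away from zero and infinity. Bernstein's inequality and a union bound give (E2). Disjoint blocks have the property in (E3) independently with a fixed positive probability, so Hoeffding's inequality gives (E3).

We record one consequence of Lemmas 1 and 2 and (E1). Suppose that $G_{\tau_k\tau_k}\ge c\lambda/\kappa^2$ for all $k$ and that $\max_kG_{\tau_k\tau_k}=o(\Delta)$. On $W_k$, both $G_{j\tau_k}$ and $G_{jj}$ are within $\omega$ of $G_{\tau_k\tau_k}$. Therefore, uniformly for $i,j\in W_k$,

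$$R_j=\kappa_kG_{\tau_k\tau_k}\{1+o(1)\},\qquad|\log(R_i/R_j)|\preceq|i-j|/\lambda.\tag{10}$$

**Lemma 4.** *Suppose that (E1)–(E3) hold and $\Delta\ge\lambda^2$. For $D_j\le\lambda^{15}$,*

$$|\beta_j^{(2)}|\preceq\begin{cases}\kappa^3\lambda^{-3/4},&D_j\le\omega,\\ \kappa\lambda^{-5/4},&D_j>\omega,\\ \lambda^{-15/8},&D_j\ge\lambda^{4/3}.\end{cases}\tag{11}$$

*If also (C) holds, then (10) holds at the second step, and $\kappa^3\lambda^{-1/4}\preceq T_k^{(2)}\preceq\kappa^3\lambda^{-1/4}$.*

**Proof.** Each use of (8) or Lemma 2(c) below reduces the radius $\lambda^{16}$ by at most a constant factor. Thus all conclusions hold within radius $\lambda^{15}$.

*First step.* By (E2) and (8), or by $G_{jj}\le\min(j,n-j)$ near the ends, $G_{jj}\le C\lambda^{1/2}$. Hence $|R_j^\varepsilon|\le C\lambda^{1/4}\sqrt L$ and $|R_j^f|\le C\kappa\lambda^{1/2}$. By Lemma 2(c), $|R_j^f|\le1$ outside the cores. So $|\beta_j^{(1)}|\preceq\kappa\lambda^{-1/2}$ in the cores and $|\beta_j^{(1)}|\preceq\lambda^{-3/4}$ outside. Consequently

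$$u_j^{(1)}\preceq\kappa^2\lambda^{-2}\ \text{ in the cores},\qquad u_j^{(1)}\preceq\lambda^{-5/2}\ \text{ outside}.\tag{12}$$

We also need a lower bound on the weights produced by the noise. Take a block from (E3) that is clear of the cores. Only boundedly many blocks in each interval are lost by this requirement. On either half, the average of $\mu^{(1)}-y$ is a difference of two values of $R$ divided by $\omega$, which is $o(\omega^{-1/2})$. So the $|\beta_j^{(1)}|$ in the block sum to at least $\omega^{-1/2}/2$, and the weights $u_j^{(1)}$ sum to at least $c/(\lambda\omega^2)$. Each interval in (E3) therefore has total weight at least $c\lambda^{1/4}/\omega^3\succeq\lambda^{-5/4}$.

*Second step.* Now Lemma 2 gives $G_{jj}\preceq\lambda^{5/4}$. Thus $|R_j^\varepsilon|\preceq\lambda^{5/8}$ and $|R_j^f|\preceq\kappa\lambda^{5/4}$, while $|R_j^f|\le1$ when $D_j\ge\lambda^{4/3}$. Multiplication by (12) proves (11) and the upper bound on $T_k^{(2)}$.

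*Lower bounds under (C).* At the first step, (8) and (E2) give $G_{\tau_k\tau_k}\ge c\lambda^{1/2}$. By Lemma 2, $|R_j|\ge c\kappa\lambda^{1/2}$ on an interval of length $c\lambda^{1/2}$ about $\tau_k$. Hence $T_k^{(1)}\ge c\kappa$ by (E2), and $U_k^{(1)}\succeq\kappa^2\lambda^{-3/2}$ by the Cauchy–Schwarz inequality.

At the second step, (12) and (8) with $r=\lceil\lambda^{5/4}\rceil$ give $G_{\tau_k\tau_k}\succeq\lambda^{5/4}$. So (10) applies, and

$$T_k^{(2)}=\{1+o(1)\}|\kappa_k|U_k^{(1)}G_{\tau_k\tau_k}\succeq\kappa^3\lambda^{-1/4}.\qquad□$$

The first iteration also decides which point of a core will carry the jump. Let $\hat\tau_k$ maximize $|\beta_j^{(1)}|$ over $W_k$. Let $\tilde\tau_k$ be the *oracle estimator*: the maximum likelihood estimator of $\tau_k$ when all levels of $f$ and all other change points are known. For fixed $\kappa_k$, its error is $O_p(1)$, with the limit law studied by Hinkley [9].

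**Lemma 5.** *Suppose that (C) holds and $K\le\lambda^{1/40}$. For either start, with probability tending to one,*

$$\log\big(|\beta_{\hat\tau_k}^{(1)}|/|\beta_j^{(1)}|\big)\ge\lambda^{-9/10}|j-\hat\tau_k|\qquad\text{for all }k\text{ and }j\in W_k.\tag{13}$$

*For the ridge start, $P(\hat\tau_k=\tilde\tau_k\text{ for all }k)\to1$. For the least squares start, $P(|\hat\tau_k-\tau_k|\le\lambda^a)\to0$ for each $k$ and each fixed $a<1/2$.*

The proof is given in the Appendix.

## 4. Oracle property in change-point selection

We first follow all later iterations near the change points.

**Proposition 1.** *Assume (A)–(C) and $\lambda\ge(\log n)^{1/4}$. For either start, with probability tending to one, the following hold uniformly in $k$ and $t\ge C\log\lambda$:*

*(i) $G_{\tau_k\tau_k}\le\min(\lambda^{5/2},\Delta/2)$ and $\sum_{j\in W_k}\beta_j^{(t)}=\kappa_k\{1+o(1)\}$;*

*(ii) $|\beta_j^{(t)}|\le2^{-t}$ whenever $\omega<D_j\le\lambda^{15}$;*

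*(iii) if $K\le\lambda^{1/40}$, then also $|\beta_j^{(t)}|\le2^{-t}$ for $j\in W_k\setminus\{\hat\tau_k\}$.*

**Proof.** We show by induction on $t\ge2$ that

$$\kappa^3\lambda^{-1/4-\delta/4}\le T_k^{(t)}\le2|\kappa_k|,\qquad|\beta_j^{(t)}|\le2^{2-t}|\beta_j^{(2)}|\quad(\omega<D_j\le\lambda^{15}).\tag{14}$$

Lemma 4 gives the case $t=2$. Suppose that (14) holds at $t$, and write $T,U$ for $T_k^{(t)},U_k^{(t)}$.

By (11), the weights outside $W_k$ and within distance $\lambda^2$ of $\tau_k$ have sum

$$\preceq\lambda^{4/3}\lambda^{-7/2}+\lambda^2\lambda^{-19/4},$$

which is eventually at most $\lambda^{-2}$. Put $r=\lfloor\kappa^{-4}\lambda^{7/4+\delta}\rfloor$, so that $r\le\min(\Delta_0,\lambda^2)$. Then (8) gives

$$(3/r+U)^{-1}\le G_{\tau_k\tau_k}\le\omega+1/U.$$

By (9) and (14), $c\lambda/\kappa^2\le G_{\tau_k\tau_k}\preceq\kappa^{-6}\lambda^{2+\delta/2}$. The upper bound is $o(\Delta)$ and is at most $\lambda^{5/2}$. So (10) applies. All new coefficients in $W_k$ have the sign of $\kappa_k$, and

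$$\{1-o(1)\}|\kappa_k|\frac{rU}{3+rU}\le T_k^{(t+1)}\le\{1+o(1)\}|\kappa_k|.\tag{15}$$

Since $\kappa rU/T\ge c\kappa rT/(\lambda\omega)\succeq\lambda^{3\delta/4}$, we obtain $T_k^{(t+1)}\ge\min(c\kappa,2T)$.

Outside the cores, (11) and Lemma 2(a) show that the factor in braces in (7) is

$$\preceq\kappa^{-4}\lambda^{-1/4+\delta/2}+\lambda^{-1/2}\le2\lambda^{-1/10}.$$

It is therefore less than $1/2$. This completes the induction and proves (ii).

After $C\log\lambda$ steps, $T\ge c\kappa$. Then $rU\to\infty$, and (15) gives (i).

For (iii), let $\xi_t=\log(|\beta_{\hat\tau_k}^{(t)}|/|\beta_j^{(t)}|)$, allowing the value $+\infty$. The coefficients in the core are at most $2A$ for $t\ge1$. By (3) and (10), there is a constant $\gamma>0$ such that, whenever $\xi_t\ge0$,

$$\xi_{t+1}\ge(1+\gamma)\xi_t-\lambda^{-1+\delta/10}|j-\hat\tau_k|.$$

Starting from (13), we get $\xi_{t+1}\ge(1+\gamma/2)\xi_t$ for all $t\ge1$. Hence $\xi_t\ge t$ for $t\ge C\log\lambda$, which proves (iii). □

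Far from the change points, we only need to exclude fixed points. The next lemma is proved in the Appendix.

**Lemma 6.** *Assume (A), (B) and (D). With probability tending to one, every fixed point of IWLS whose weights satisfy $G_{\tau_k\tau_k}\le\min(\lambda^{5/2},\Delta/2)$ for all $k$ has $\beta_j=0$ whenever $D_j>\lambda^5$.*

**Theorem 1.** *Assume (A)–(D). For either start, we obtain the following results.*

*(1) With probability tending to one, $\hat S\subset\bigcup_kW_k$ and $\hat S$ meets every $W_k$. At every limit point, the jumps in $W_k$ sum to $\kappa_k\{1+o(1)\}$, uniformly in $k$.*

*(2) If $K\le\lambda^{1/40}$, then $P(\hat S=\{\hat\tau_1,\dots,\hat\tau_K\})\to1$. For the ridge start,*

$$P(\hat S=\{\tilde\tau_1,\dots,\tilde\tau_K\})\to1.$$

*For the least squares start, $|\hat\tau_k-\tau_k|=\lambda^{1/2+o_p(1)}$ for each $k$.*

**Proof.** By Lemma 3, every limit point is a fixed point with jump set $\hat S$. By continuity it inherits Proposition 1(i). Lemma 6 excludes jumps with $D_j>\lambda^5$, and Proposition 1(ii) excludes the other jumps outside the cores. This proves (1).

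Result (2) follows from Proposition 1(iii) and Lemma 5, because $\omega=\lambda^{1/2+o(1)}$ when $K\le\lambda^{1/40}$. □

The exponent $7/4$ in (C) and the constant $1/4$ in (D) cannot be reduced.

**Theorem 2.**

*(1) Let $K=1$, and assume (A) and (D). If $\kappa^4\Delta_0\le\lambda^{7/4-\delta}$, then $P(\hat S=\emptyset)\to1$ for either start.*

*(2) Let $K=0$, $\vartheta=0$ and $\lambda=a\log n$, with $0<a<1/4$ fixed. For the least squares start, $P(|\hat S|\ge2)\to1$.*

**Proof.** For (1), the bounds (11) do not require (C). They give $|\beta_j^{(2)}|\preceq\kappa^3\lambda^{-3/4}$ whenever $D_j\le\lambda^{15}$. For all weights, $G_{\tau_1\tau_1}\le\Delta_0\le\lambda^{5/2}$ and $|R_j^f|\le A\kappa\Delta_0$. By induction, at every later step the factor in (7) is

$$\preceq\kappa^4\Delta_0\lambda^{-7/4}+\lambda^{-1/2}\le2\lambda^{-\delta}.$$

So all these coefficients tend to zero. Lemmas 3 and 6 remove the rest.

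For (2), let $i$ maximize $\varepsilon_i$ over the middle half of the sample, and put $Y=\varepsilon_i=\{1+o_p(1)\}\sqrt{2\log n}$. Given $(i,Y)$, the other errors are independent normals conditioned on not exceeding $Y$ in the middle half. With probability tending to one, the conditioning event has probability at least $1/\lambda$. Compute $M_j$ with $\varepsilon_i$ replaced by zero. Then (5) shows that, with probability tending to one, $M_j\preceq1$ for all $|j-i|\le\lambda$.

Treat the spike at $i$ as the signal. Its contribution to $R_j$ is $Y(G_{j,i-1}-G_{ji})$, which has modulus at most $Y\le C\sqrt\lambda$. By (7), every coefficient with $|j-i|\le\lambda$, other than $\beta_{i-1}$ and $\beta_i$, stays $\preceq1$ at all steps.

Eliminate all unknowns except $R_{i-1}$ and $R_i$ from (4). The spike part then solves

$$\begin{pmatrix}1+v&-1\\-1&1+v'\end{pmatrix}\begin{pmatrix}R_{i-1}\\R_i\end{pmatrix}=\begin{pmatrix}Y\\-Y\end{pmatrix},\qquad v=u_{i-1}+\alpha,\quad v'=u_i+\alpha'.$$

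Here $\alpha$ and $\alpha'$ are the minima of the quadratic form in the proof of Lemma 2 over the two sides, with boundary value one. A ramp of length $\lceil\sqrt\lambda\rceil$ gives $0\le\alpha,\alpha'\preceq\lambda^{-1/2}$.

Suppose that $|\beta_{i-1}|$ and $|\beta_i|$ lie in $[\sqrt{2\lambda},2Y]$, as they do initially. Then $u_{i-1},u_i\ge2$. The spike contributes to each new coefficient a term of modulus

$$\frac{\{1-o(1)\}Y}{1+1/v+1/v'}\in[\{1-o(1)\}Y/2,\;Y].$$

The remaining noise contributes $o(Y)$ by Lemma 1. Since $Y^2/4\sim\frac12\log n$ and $2\lambda=2a\log n$ with $a<1/4$, both coefficients stay in $[\sqrt{2\lambda},2Y]$ at every step. □

**Remark.** Let $K=1$. With only the jump at $\tau_1$ allowed, (2) reduces to $\frac m2(b-\hat\kappa)^2+p_\lambda(|b|)$, where $m\ge\Delta_0/2$ and $\hat\kappa$ is the difference of the two sample means. This has a local minimum at $\kappa_1\{1+o_p(1)\}$ whenever $\kappa^2\Delta_0/\lambda\to\infty$. For a fixed jump in the middle of the sample, a correct local solution therefore exists for all $\lambda=o(n)$. Under (D), IWLS finds one jump for $\lambda\le n^{4/7-\delta}$ and none for $\lambda\ge n^{4/7+\delta}$.

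The loss arises because the first two iterations spread the jump over many coefficients. It can be avoided by concentrating the jump at a smaller penalty first. Warm starts along increasing penalties were proposed by Frommlet and Nuel [7], and two stages suffice.

**Theorem 3.** *Assume (A), (D) and $\max(K,1/\kappa)\le\lambda^{1/120}$. Run IWLS with tuning parameter $\lambda^{1/3}$ from its ridge start for at least $\log^2\lambda$ steps, and then continue with $\lambda$. There is a constant $C_0$, depending only on $A$ and $\vartheta$, such that*

$$\kappa^2\min(\Delta,\Delta_0)\ge C_0\lambda$$

*implies $P(\hat S=\{\tilde\tau_1,\dots,\tilde\tau_K\})\to1$.*

**Proof.** The assumptions of Proposition 1 and Lemma 5 hold with $\lambda^{1/3}$ in place of $\lambda$. So, with probability tending to one, $|\tilde\tau_k-\tau_k|\le\lambda^{1/5}$ and the first stage ends with

$$|\kappa_k|/2\le|\beta_{\tilde\tau_k}|\le2|\kappa_k|,\qquad|\beta_j|\le\lambda^{-2}\ \text{ for all other }j\text{ with }D_j\le\lambda^5.\tag{16}$$

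Suppose that (16) holds before a step of the second stage. Then $u_{\tilde\tau_k}$ is of order $\kappa^2/\lambda$. Use (8) with $r=\lfloor C_0\lambda/(2\kappa^2)\rfloor$ for the lower bound and $r=\lceil\lambda^{1/5}\rceil$ for the upper bound. This gives

$$u_{\tilde\tau_k}G_{\tau_k\tau_k}=1+O(1/C_0)+o(1).$$

Lemma 2 applies with $\ell=C\lambda/\kappa^2$, so that $\ell/\Delta=O(1/C_0)$. By Lemmas 1 and 2(b), the new coefficient at $\tilde\tau_k$ is $\kappa_k\{1+O(1/C_0)+o(1)\}$. For the other coefficients in (16), the factor in (7) is $o(1)$.

Thus (16) persists if $C_0$ is large, and those other coefficients tend to zero. Lemmas 3 and 6 complete the proof. □

**Remark.** With $\lambda$ of order $\log n$, the spacing condition is $\kappa^2\min(\Delta,\Delta_0)\ge C\log n$. Its order is optimal: no method locates the change points consistently, uniformly over signals, when this quantity is a sufficiently small multiple of $\log n$ [15].

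## 5. Conclusion

In the Gaussian change-point model, under (A)–(D), IWLS with the unbounded penalty finds the true structure from a start that is not consistent. When there are few change points, the ridge start reproduces the oracle locations exactly. The existence of a good local solution does not describe this behaviour. The algorithm has its own detection boundary, with exponent $7/4$, and a two-stage schedule removes the gap.

Several restrictions remain. The noise variance is known, the jumps have comparable sizes, and jumps below $\lambda^{-1/40}$ are not covered. The spacing $\kappa^6\Delta\ge\lambda^{2+\delta}$ in Theorem 1 is only shown to be sufficient. We have analysed IWLS without a numerical perturbation of the weights. We have also tuned the multiplier of the whole penalty, whereas the simulations in [11] hold $\phi$ fixed and tune $\theta$.

## Appendix. Proofs of Lemmas 5 and 6

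### Proof of Lemma 5

Here $L$ is of order $\log\lambda$, and the cores contain $\preceq\lambda^{0.525}$ points in total. All quantities refer to the first step. We write $\tau=\tau_k$ and take $\kappa_k>0$, by symmetry. Unless stated otherwise, the bounds hold for all $k$ together with probability tending to one.

*Ridge start.* Let $q<1$ solve $q+1/q=2+1/\lambda$. The ends and the other change points are at distance at least $\lambda^{7/4}$. Solving (4) with constant weights gives, on $W_k$,

$$R_j^f=\frac{\kappa_kq^{|j-\tau|}}{q^{-1}-q}+O(\lambda^{-10}).$$

With $x=|j-\tau|$, it follows that

$$R_\tau^f-R_j^f=\kappa_kx/2+O(x^2\lambda^{-1/2}),\qquad R_\tau^f-R_j^f\ge c\kappa\min(x,\sqrt\lambda).$$

The smoothing matrix $H$ is deterministic and has eigenvalues in $[0,1]$. Its diagonal satisfies

$$H_{ii}=\max_v\frac{v_i^2}{\|v\|^2+\lambda\sum_l(v_{l+1}-v_l)^2}\le C\lambda^{-1/2}.$$

Gaussian tail bounds therefore give $|(H\varepsilon)_i|\preceq\lambda^{-1/4}$ and $|R_j^\varepsilon-R_\tau^\varepsilon|\le C\sqrt{xL}$ on the cores.

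The oracle estimator maximizes $S_j=\sum_{i\le j}(\bar f-y_i)$ between the neighbouring change points or ends, where $\bar f$ is the midpoint of the two adjacent levels. Put $s=\kappa^{-2}L^2\preceq\lambda^{1/20}$. Since $S_j-S_\tau\le-\kappa x/2+M_\tau\sqrt x$, we have $|\tilde\tau_k-\tau|\le s$.

For $x\le2s$, the preceding estimates give

$$|(R_j-R_\tau)-(S_j-S_\tau)|\preceq s\lambda^{-1/4}+s^2\lambda^{-1/2}\preceq\lambda^{-1/5}.$$

Differences of distinct $S_j$ are normal with variance at least one. So the $S_j$ in this range differ pairwise by at least $\lambda^{-1/6}$, except with probability $O(Ks^2\lambda^{-1/6})=o(1)$. Hence $R_{\tilde\tau_k}-R_j\ge\lambda^{-1/6}/2$ for $j\ne\tilde\tau_k$ in this range, where all $R_j$ are positive.

For $2s<x\le\omega$, the signal difference dominates $C\sqrt{xL}$. Also $R_j\ge-C\lambda^{1/4}\sqrt L$. Hence $R_\tau-|R_j|\succeq\kappa x$.

Since $R_\tau\le R_{\tilde\tau_k}\le C\sqrt\lambda$ and $\beta_j^{(1)}=R_j/\lambda$, the two cases give $\hat\tau_k=\tilde\tau_k$ and (13).

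*Least squares start.* By Lemmas 1 and 2, $|R_j|\le\{1+o(1)\}\kappa_kG_{\tau\tau}$ on $W_k$, with asymptotic equality when $|j-\tau|\le\sqrt\lambda/L$. Alternate $z_j$ with $j\ne\tau$ are independent $N(0,2)$. So this smaller window contains a point with $z_j^2\ge\{2-o(1)\}\log\lambda$.

Put $\zeta=\lambda^{-1/3}$. Call $j\in W_k\setminus\{\hat\tau_k\}$ a *rival* if $|\beta_j^{(1)}|\ge e^{-\zeta}|\beta_{\hat\tau_k}^{(1)}|$. By (3), the point $\hat\tau_k$ and every rival satisfy

$$z_j^2\ge\{2-o(1)\}\log\lambda.$$

For a given $k$ and $0<a<1/2$, the largest $z_j^2$ with $|j-\tau|\le\lambda^a$ is at most $\{4a+o_p(1)\}\log\lambda$. This proves the last assertion of the lemma. Since $\zeta\ge2\omega\lambda^{-9/10}$, it remains to show that there are no rivals.

Call $j$ *large* if $z_j^2\ge1.9\log\lambda$. A change point is large with probability at most $\lambda^{-0.4}$. Two other adjacent points are both large with probability at most $4\lambda^{-0.63}$, because $z_j\pm z_{j+1}$ has variance at most 6. So we may assume that no change point is large and that no two large points of a core are adjacent.

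For $j\in W_k$, let $y^{[j]}$ be $y$ with $y_j$ and $y_{j+1}$ replaced by their mean. It is independent of $z_j$. Let $z^{[j]},u^{[j]},R^{[j]}$ be the first-step quantities computed from it. Then

$$R-R^{[j]}=G\{z-z^{[j]}-\operatorname{diag}(u^{(0)}-u^{[j]})R^{[j]}\}.$$

Both differences on the right are supported on $\{j-1,j,j+1\}$. The first equals $z_j(-\frac12,1,-\frac12)$ there, so it contributes at most $|z_j|$ by Lemma 2. The second is $\preceq1/\lambda$, while $G_{il}$ and $|R_l|$ are at most $C\sqrt\lambda$ for these three indices $l$. Thus

$$\|R-R^{[j]}\|_\infty\preceq1+\lambda^{-1/2}\|R-R^{[j]}\|_\infty,$$

and hence $\|R-R^{[j]}\|_\infty\preceq1$.

Define a function $\chi_j$ of $y^{[j]}$ by

$$h(\chi_j)|R_j^{[j]}|=\max_{i\in W_k,\ |i-j|\ge2}h(|z_i|)|R_i^{[j]}|.$$

Suppose that $j=\hat\tau_k$ has a rival. The rival is not adjacent to $j$, and $\lambda|\beta_j^{(1)}|\ge c\kappa\sqrt\lambda\ge c\lambda^{0.475}$. The last two estimates and (3) give $|\log(|z_j|/\chi_j)|\le2\zeta$.

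Given $y^{[j]}$, the probability that $j\ne\tau$ is large and satisfies this inequality is $\preceq\zeta\lambda^{-0.475}$. The sum over all points of all cores is $\preceq\lambda^{0.05-1/3}$, which tends to zero. □

### Proof of Lemma 6

At a fixed point with $\beta_j\ne0$, we have $u_jR_j^2=\beta_j^2/u_j\ge\lambda$. If $D_j>\lambda^5$, Lemma 2(a) gives

$$u_j(R_j^f)^2\le Cu_jG_{jj}\lambda^5/D_j\le C.$$

So every point of $F=\{j:\beta_j\ne0,\ D_j>\lambda^5\}$ satisfies

$$u_j(R_j^\varepsilon)^2\ge\{1-o(1)\}\lambda.\tag{17}$$

By (5), $\max_jM_j^2\le3\log n$ with probability tending to one. If $\lambda\ge\log n$, then (17) contradicts Lemma 1 unless $F$ is empty.

Suppose that $\lambda<\log n$. By (B), the set $\mathcal E=\{0,n\}\cup\{j:D_j\le\lambda^5\}$ has $n^{o(1)}$ elements. We claim that, with probability tending to one,

$$\sum_{i=0}^mZ_{(j_i,j_{i+1}]}^2\le(1+\delta)m\log n\tag{18}$$

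for all $m\ge1$ and all $j_0<\dots<j_{m+1}$ with $j_0,j_{m+1}\in\mathcal E$.

Each set $B$ in (6) lies in $\mathcal E$. Apply (18) to every segment determined by $B$ that contains points of $F$. This bounds the right side of (6) by $(1+\delta)|F|\log n/4$. By (17) and (D), $F$ must be empty.

To prove (18), let $l_i$ be the largest power of two not exceeding $j_{i+1}-j_i$. Fix a small negative power of two, $\rho$. For $1\le i\le m$, round $j_i$ down to a multiple of $\max\{1,\rho\min(l_{i-1},l_i)\}$. This moves $j_i$ by at most $\rho\min(l_{i-1},l_i)$.

Let $Z$ and $Z'$ be the vectors of the $m+1$ standardized sums before and after rounding. With probability tending to one, $Z_I^2\le5\log n$ for all intervals $I$. On this event,

$$\|Z\|\le\sqrt{1+\rho}\,\|Z'\|+C\sqrt{\rho m\log n}.\tag{19}$$

Fix the endpoints and the $l_i$, and count the rounded configurations. Proceeding from the left, the $i$th point has at most $4l_{i-1}/\{\rho\min(l_{i-1},l_i)\}$ positions. Proceeding from the right, it has at most $4l_i/\{\rho\min(l_{i-1},l_i)\}$. The product of the two resulting bounds is at most $(16n/\rho^2)^m$. So the number of configurations is at most $(4\sqrt n/\rho)^m$.

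There are at most $|\mathcal E|^2(1+\log_2n)^{m+1}$ choices of the endpoints and the $l_i$. The total count is thus at most $n^{m\{1/2+o(1)\}}$, uniformly in $m$.

For each configuration, $\|Z'\|^2$ has the $\chi^2_{m+1}$ law. By Chernoff's bound, it exceeds $(1+\delta/2)m\log n$ with probability at most $n^{-m(1/2+\delta/5)}$ for large $n$. A union bound over configurations and over $m$, followed by (19) with $\rho$ small, proves (18). □
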